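# Limits of VCG-based algorithms for hypergraph matching and bounded-bundle auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parekh and Pritchard gave a truthful-in-expectation $t$-approximation for auctions in which no bidder wins more than $t$ items. Their mechanism applies VCG to a range of lotteries. We determine the cost of applying VCG to a range of allocations instead. Fix $t\ge2$ and $\varepsilon>0$. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no polynomial-time maximal-in-range algorithm has ratio $n^{1-1/t-\varepsilon}$ on $n$ bidders and $tn$ items, even if it draws its range at random. We give a deterministic one with ratio $O(n^{1-1/t})$. Under the non-uniform Exponential Time Hypothesis this is optimal among such algorithms up to a polylogarithmic factor. For single-minded bidders and $t\ge3$, the same statements hold with exponent $1-1/(t-1)$. The lower bounds come from a random embedding of the independent set problem into any sufficiently rich family of hypergraph matchings.

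## 1 Introduction

An auction with bundles of size at most $t$ is a matching problem in a hypergraph: a bid is an edge consisting of one bidder and at most $t$ items. For $t\ge2$ this problem is NP-hard, so the Vickrey-Clarke-Groves (VCG) mechanism cannot be used as it stands. Parekh and Pritchard [19] asked which truthful approximate mechanisms exist in this setting, and gave one with ratio $t$. They scale the natural LP down by $t$, decompose its optimum into a lottery over matchings, and apply the framework of Lavi and Swamy [16]. The result is truthful only in expectation.

The standard way to get a deterministic or universally truthful mechanism from VCG is to fix a set of allocations before seeing the bids and then optimize exactly over that set. We show that, under standard complexity assumptions, this raises the ratio from a constant to a polynomial, and we find the exponent for every fixed $t$.

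**Problem definition.** There are $n$ bidders and $m$ items, and $t$ is a constant. In the *general* model each bidder lists bundles of at most $t$ items, with nonnegative values. Her value for a set is that of the best listed bundle it contains. In the *single-minded* model she lists at most one bundle. The welfare of an allocation is the sum of the bidders' values.

An algorithm is *maximal-in-range* (MIR), or *VCG-based*, if for each $n$ and $m$ there is a set of allocations, its *range*, such that it always returns a member of the range with the largest welfare. VCG payments make such an algorithm truthful [18]. A *randomized* MIR algorithm is one that is MIR for every fixing of its coins. It gives a universally truthful mechanism, and its ratio refers to expected welfare. Running times are worst-case.

We treat both models together by setting

$$h=\begin{cases}t&\text{in the general model, where } t\ge2,\\ t-1&\text{in the single-minded model, where } t\ge3.\end{cases}$$

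For smaller $t$ the allocation problem is graph matching, and VCG itself is efficient. Implied constants may depend on $t$, and $\log$ has base 2.

**Our technique.** Computational lower bounds for MIR algorithms usually show that a good range *shatters* many bidders and items, meaning that it contains every allocation among them. This fails for small bundles. Keep each possible bid with probability $n^{-\varepsilon}$ and take all matchings of kept bids. The expected loss is at most a factor $n^{\varepsilon}$, yet with high probability the kept bids contain no complete $(t+1)$-partite piece whose sides all exceed a constant.

We work with a weaker property. A container argument finds a dense set of bids whose random subsets are not too unlikely to lie in the range. Inside this set we find three weakly correlated coordinates and a rapidly mixing random walk. The walk lets us lay out a subdivided graph so that adjacent nodes receive conflicting bids. Janson's inequality then shows that the range usually contains the image of a maximum independent set.

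**Our results.** Consider polynomial-time MIR algorithms, deterministic or randomized, on instances with $m=tn$. In Theorem 2 we prove the following.

- A ratio of $n^{1-1/h-\varepsilon}$, for any fixed $\varepsilon>0$, implies $\mathsf{NP}\subseteq\mathsf{P/poly}$.
- A ratio of $n^{1-1/h}/\log^{29}n$ contradicts the non-uniform Exponential Time Hypothesis (ETH).

Both statements hold even if all bids have value 1, and whether or not the range may give a bidder more than $t$ items. Theorem 3 gives a deterministic polynomial-time MIR algorithm with ratio $O(\min\{n,m\}^{1-1/h})$.

For example, when bidders want pairs of items, VCG over lotteries achieves ratio 2, while under non-uniform ETH the best ratio for efficient VCG over allocations is $\widetilde\Theta(\sqrt n)$.

Our bounds concern VCG-based mechanisms and do not cover all truthful ones. For single-minded bidders, accepting bids greedily by value is a truthful $t$-approximation by the monotonicity criterion of [17].

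**Related work.** Nisan and Ronen [18] introduced MIR mechanisms. Optimization over lotteries, as in [16], was studied further by Dobzinski and Dughmi [7]. Dobzinski and Nisan [8] proved communication lower bounds for MIR mechanisms, and Buchfuhrer et al. [3] proved computational ones, including bounds for randomized ranges.

Closest to our work are two results for large bundles. Daniely, Schapira and Shahaf [6] ruled out ratio $m^{1-\varepsilon}$ for single-minded bidders unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. Their shattering argument uses bundles of size $m^{3\varepsilon/4}$. Qiu and Weinberg [21] showed that $\Theta(m/\log m)$ is the best MIR ratio for general valuations with polynomial communication. For constant $t$ the whole input has polynomial size, so communication is no obstacle. As far as we know, the only earlier lower bounds for constant $t$ are the constants inherited from hypergraph matching (e.g. [12]).

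Lemma 1 adapts the hard-core container argument of Campos and Samotij [4], a form of the container method of [2, 22]. We include a full proof. Lemma 3 extracts an expander from a minimal dense set, in the manner of Komlós and Szemerédi [15]. Our upper bound combines three known devices: fixed bundling [13], ranges solved by matching [9], and the use of many partitions [21].

## 2 Embedding independent set in a family of matchings

Let $k=t+1$. Let $V_0$ be the set of $n$ bidders, and split $tn$ items into classes $V_1,\dots,V_t$ of size $n$. The set of *edges* is $\Omega=V_0\times\dots\times V_t$, and $N=|\Omega|=n^k$. Let $J=\{0,\dots,t\}$ in the general model and $J=\{1,\dots,t\}$ in the single-minded model. Thus $|J|=h+1\ge3$.

Throughout this section $\mathcal R$ is a nonempty family of matchings in $\Omega$ that is closed under taking subsets. For $H\subseteq\Omega$ put

$$\operatorname{val}(H)=\max\{|M| : M\subseteq H,\ M\in\mathcal R\}.$$

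Let $\Pi$ be a uniformly random perfect matching of $\Omega$. We assume that positive integers $s$ and $q$ satisfy

$$\Pr[\operatorname{val}(\Pi)\ge s]\ge 1/n\qquad\text{and}\qquad s\ge C\,n^{1/h}q^4\log^{20}n, \tag{1}$$

where $C$ and $n$ are sufficiently large in terms of $t$. In particular $q\le s\le n$. Our goal is to use $\operatorname{val}$ to compute the independence number of any $q$-vertex graph with maximum degree at most 3.

We use the parameters

$$\gamma=\frac1{2k^3},\qquad \varphi=\frac{\gamma}{6\log(6N)},\qquad \tau=\left\lceil \frac{2\ln(3Nn^2)}{\varphi^{2}}\right\rceil,$$

$$L=\lceil\log n\rceil,\qquad \ell=2\tau L,\qquad r=2q\ell,\qquad \eta=\frac{\gamma}{400r^2}.$$

Since $r=\Theta(q\log^4n)$, assumption (1) gives

$$s\ge C'\,n^{1/h}r^4\log^4n, \tag{2}$$

where $C'$ can be made as large as we need.

For $B\subseteq\Omega$, let $B_p$ contain each edge of $B$ independently with probability $p$. We measure how strongly $\mathcal R$ constrains $B$ by

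$$\omega_p(B)=-\ln\Pr[B_p\in\mathcal R].$$

Because $\mathcal R$ is closed under subsets, $\omega_p$ is monotone, $\omega_p(\emptyset)=0$, and

$$\omega_p(B\cup B')\ge\omega_p(B)+\omega_p(B')\quad\text{for disjoint }B,B'. \tag{3}$$

**A dense set with few constraints.**

**Lemma 1.** *There are $A\subseteq\Omega$ and $p\in(0,1)$ such that*

$$|A|\ge\frac{s\,n^t}{4\cdot3^k},\qquad p|A|\ge\frac{\eta s}{16\log^2(2N)},\qquad \omega_p(A)\le2\eta\,p|A|.$$

*Proof.* Whenever $\operatorname{val}(\Pi)\ge s$, choose a set $M\subseteq\Pi$ in $\mathcal R$ of size $s$. For disjoint $S,A\subseteq\Omega$, let $\mathcal E(S,A)$ be the event that $M$ exists and $S\subseteq M\subseteq S\cup A$. Put $\sigma=\eta s/(4\log^2(2N))$.

We start with $S=\emptyset$ and $A=\Omega$ and proceed in phases. A phase begins by setting $\lambda=\sigma/|A|$ and $p=\lambda/(1+\lambda)$. A new phase begins as soon as $\lambda|A|<\sigma/2$. Define

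$$Z(S,A)=\sum_{T\subseteq A:\ S\cup T\in\mathcal R}\lambda^{|T|}.$$

Let $Y$ be distributed as $A_p$ conditioned on $S\cup A_p\in\mathcal R$. For $e\in A$ we have

$$\Pr[e\in Y]=\lambda\, Z(S+e,A-e)/Z(S,A).$$

Call $e$ *deficient* if this probability is less than $(1-\eta)p$. While a deficient edge $e$ exists, we move it from $A$ to $S$ if $\Pr[e\in M\mid\mathcal E(S,A)]\ge1/(2N)$, and otherwise we discard it from $A$.

There are at most $N$ discards, so at all times

$$\Pr[\mathcal E(S,A)]\ge\frac1n\Big(1-\frac1{2N}\Big)^N(2N)^{-|S|}\ge\frac{(2N)^{-|S|}}{2n}. \tag{4}$$

In particular $S\in\mathcal R$, so $Z\ge1$ and $Y$ is well defined.

At the start of a phase, $Z\le(1+\lambda)^{|A|}\le\exp(\sigma)$. A discard does not increase $Z$, and a move multiplies it by at most $(1-\eta)p/\lambda\le1-\eta$. Hence a phase has at most $\sigma/\eta$ moves. There are at most $\log(2N)$ phases, so always

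$$|S|\le \frac{s}{4\log(2N)}.$$

The event $\mathcal E(S,A)$ therefore implies $|\Pi\cap A|\ge s/2$. By (4), this gives $|A|\ge s/2$ and $\lambda\le1$ throughout.

Now consider the final $S$, $A$ and $p$. By (4),

$$\Pr[|\Pi\cap A|\ge s/2]\ge 2^{-s/4}/(2n)>2^{-s/2}.$$

Any $j$ given edges lie in $\Pi$ with probability at most $((n-j)!/n!)^t\le(3/n)^{tj}$. Taking $j=\lceil s/2\rceil$ gives

$$\Pr[|\Pi\cap A|\ge s/2]\le\binom{|A|}{j}\Big(\frac3n\Big)^{tj}\le\Big(\frac{2\cdot3^k|A|}{s\,n^t}\Big)^j.$$

The last base must exceed $1/2$, which is the first claim. The second follows from $p|A|\ge\lambda|A|/2\ge\sigma/4$.

For the third, note that the relative entropy of $Y$ with respect to $A_p$ equals $-\ln\Pr[S\cup A_p\in\mathcal R]$, which is at least $\omega_p(A)$. Reveal $Y$ one edge at a time, and let $p_e$ be the probability that $e\in Y$ given the earlier outcomes. Closure under subsets gives $p_e\le p$. By convexity, the relative entropy of a $p_e$-coin with respect to a $p$-coin is at most $(1-p_e/p)\ln\frac1{1-p}$. No edge is deficient, so $\mathbb E\,p_e\ge(1-\eta)p$. The chain rule yields

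$$\omega_p(A)\le\eta|A|\ln(1+\lambda)\le\eta\lambda|A|\le2\eta\,p|A|.\qquad\square$$

Fix these $A$ and $p$, and write $\omega=\omega_p$.

**Selecting three coordinates.** Let $\mu$ be the uniform distribution on $A$. For $U\subseteq J$ and $e\in A$, let $e_U$ be the projection of $e$ on $U$. Let $\mu_U(e)$ be the fraction of edges in $A$ with the same projection, and put

$$\rho_U(e)=\frac{\mu_U(e)}{\prod_{i\in U}\mu_i(e)}.$$

The next lemma is the source of the exponent $1/h$.

**Lemma 2.** *There are distinct $a,b,c\in J$ and $K_0=O(n^{1/h})$ such that at least a $\gamma$ fraction of the edges in $A$ satisfy*

$$\rho_{ab},\rho_{ac},\rho_{bc}\le K_0,\qquad \rho_{abc}\le K_0^2,\qquad \mu_J\ge n^{-|J|}/(8k^3). \tag{5}$$

*Proof.* Let $D=8k^3$. For any probability distribution $Q$ on $\prod_{i\in U}V_i$, the edges with $\mu_U(e)<Q(e_U)/D$ have $\mu$-measure at most $1/D$. We apply this as follows, for all choices of distinct indices in $J$. A quotient with zero denominator is read as zero.

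| $U$ | $Q$ | resulting inequality |
|---|---|---|
| $\{a\}$ | uniform | $\mu_a\ge1/(Dn)$ |
| $J$ | uniform | $\mu_J\ge n^{-(h+1)}/D$ |
| $\{a,b\}$ | $\mu_a\mu_b$ | $\rho_{ab}\ge1/D$ |
| $\{a,b,c\}$ | $\mu_{ab}\mu_{ac}/\mu_a$ | $\rho_{ac}\le D\rho_{abc}/\rho_{ab}$ |
| $J$ | $\mu_{ab}\prod_{c\ne a,b}(\mu_{abc}/\mu_{ab})$ | $\rho_{ab}\prod_{c\ne a,b}(\rho_{abc}/\rho_{ab})\le D\rho_J$ |

There are at most $4k^3$ applications, so at least half of the edges satisfy all these inequalities. Let $e$ be such an edge.

Put $\delta=|A|/N$. We have $\mu_J(e)\le n^{k-|J|}/|A|=n^{-|J|}/\delta$, so the first row gives $\rho_J(e)\le D^k/\delta$. Choose $a,b$ to minimize $\rho_{ab}(e)$. By the third and fifth rows, the product of the $h-1$ numbers $\rho_{abc}/\rho_{ab}$ is at most $D^{k+2}/\delta$. Hence some $c$ has

$$\rho_{abc}/\rho_{ab}\le K_0/D,\qquad\text{where } K_0=D\,(D^{k+2}/\delta)^{1/(h-1)}.$$

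The fourth row gives $\rho_{ac},\rho_{bc}\le K_0$. Minimality gives $\rho_{ab}\le K_0$, and so $\rho_{abc}\le K_0^2$.

There are at most $k^3$ triples, so one of them serves a $\gamma$ fraction of $A$. Finally, Lemma 1 and (1) give $1/\delta=O(n/s)=O(n^{(h-1)/h})$, so $K_0=O(n^{1/h})$. $\square$

Let $A_1$ be the set of all edges of $A$ that satisfy (5). The *terminals* of an edge are its three vertices in $V_a\cup V_b\cup V_c$.

**A rapidly mixing piece.** For nonempty $B\subseteq A_1$, a *random flag* $(X,Y_1,Y_2,Y_3)$ consists of a uniform edge $X\in B$ and its terminals in uniformly random order. Let $\pi$ be the common distribution of the $Y_i$, and let

$$P(y,y')=\Pr[Y_2=y'\mid Y_1=y].$$

This is a reversible Markov chain on the support of $\pi$, with stationary distribution $\pi$.

**Lemma 3.** *There are a nonempty $B\subseteq A_1$ and a number $K$ with $1\le K\le\min\{n,\ p|B|/(32r^2)\}$ such that:*

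(i) *$\omega(B)\le p|B|/(100r^2)$;*

(ii) *for $d=2,3$, the distribution of $(Y_1,\dots,Y_d)$ is pointwise at most $K^{d-1}\pi^{\otimes d}$;*

(iii) *$|P^i(y,y')/\pi(y')-1|\le n^{-2}$ for all states $y,y'$ and all $i\ge\tau$;*

(iv) *in the single-minded model, for each $e\in B$ at least $4r^2$ edges of $B$ have the same items as $e$.*

*Proof.* For a vertex $v$, let $\mu(v)$ be the fraction of edges of $A$ containing $v$. Let $W_0$ be the set of vertices in $V_a\cup V_b\cup V_c$ with $\mu(v)>0$. For $W\subseteq W_0$ put $\operatorname{vol}W=\sum_{v\in W}\mu(v)$, and let $A_1[W]$ be the set of edges of $A_1$ with all terminals in $W$. Define

$$F(W)=\mu(A_1[W])-\frac{\gamma\,\omega(A_1[W])}{4\eta\,p|A|},\qquad G(x)=\varphi\, x\log(2Nx).$$

By Lemmas 1 and 2, $F(W_0)\ge\gamma/2=G(3)=G(\operatorname{vol}W_0)$. Choose an inclusion-minimal nonempty $W$ with $F(W)\ge G(\operatorname{vol}W)$. Put $B=A_1[W]$, $\beta=\mu(B)$ and $x=\operatorname{vol}W$.

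Since $x\ge1/N$, we have $F(W)>0$. Hence $B\ne\emptyset$ and $\omega(B)\le(4\eta/\gamma)\,p|B|$, which is (i).

Split $W$ into nonempty parts $W_1,W_2$ of volumes $x_1,x_2$. Let $B'$ be the set of edges of $B$ with terminals in both parts. By (3) and minimality,

$$\mu(B')\ge F(W)-F(W_1)-F(W_2)\ge G(x)-G(x_1)-G(x_2)\ge\varphi\min\{x_1,x_2\}. \tag{6}$$

If $W_1=\{v\}$ then $F(W_1)=0$, and we get $\mu(B')\ge G(x)-G(x_2)\ge\varphi\mu(v)$. In this case $\mu(B')=3\beta\pi(v)$. Therefore

$$\varphi\,\mu(v)\le3\beta\,\pi(v)\le\mu(v)\qquad\text{for all }v\in W. \tag{7}$$

Set $K=3K_0\beta/\varphi^2$. By (5) and (7), any value $(y_1,\dots,y_d)$ of $(Y_1,\dots,Y_d)$ has probability at most

$$\frac{K_0^{d-1}}{6\beta}\prod_i\mu(y_i)\le\frac{K_0^{d-1}}{6\beta}\Big(\frac{3\beta}{\varphi}\Big)^d\prod_i\pi(y_i)\le K^{d-1}\prod_i\pi(y_i).$$

This is (ii), and summing it shows $K\ge1$. We also have $K=O(n^{1/h}\log^2n)\le n$. By Lemma 1 and (2),

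$$\frac K{p|B|}=\frac{3K_0}{\varphi^2p|A|}=O\Big(\frac{n^{1/h}r^2\log^4n}{s}\Big)\le\frac1{32r^2}.$$

For (iii), inequalities (6) and (7) give

$$\Pr[Y_1\in W_1,\,Y_2\in W_2]=\frac{\mu(B')}{3\beta}\ge\varphi\min\{\pi(W_1),\pi(W_2)\}.$$

So $P$ has conductance at least $\varphi$, and its second eigenvalue is at most $1-\varphi^2/2$ by Cheeger's inequality [23]. Every eigenvalue is at least $-1/2$, since for every function $f$,

$$0\le\mathbb E\,(f(Y_1)+f(Y_2)+f(Y_3))^2=3\langle f,f\rangle_\pi+6\langle f,Pf\rangle_\pi.$$

As $\min\pi\ge1/(3N)$, the spectral decomposition of $P$ gives $|P^i(y,y')/\pi(y')-1|\le3N(1-\varphi^2/2)^i$. This is at most $n^{-2}$ for $i\ge\tau$.

For (iv), whether an edge $e\in A$ lies in $B$ depends only on $e_J$. In the single-minded model, the number of edges of $B$ with the items of $e$ is thus $|A|\mu_J(e)$. By (5) and Lemma 1 this is at least $s/(32k^33^k)$, which is at least $4r^2$ by (2). $\square$

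**The embedding.** Let $\Gamma$ be a graph on $q$ vertices with maximum degree at most 3. Form $\Gamma^*$ by inserting $\ell$ new nodes into each edge. We call the old vertices *branch nodes*, and we call the $\ell$ nodes inserted into one edge a *wire*. The graph $\Gamma^*$ has at most $r$ nodes.

Write $\alpha$ for the independence number. Inserting two nodes into an edge raises $\alpha$ by exactly one [20], so

$$\alpha(\Gamma^*)=\alpha(\Gamma)+|E(\Gamma)|\,\ell/2. \tag{8}$$

Algorithm 1 assigns an edge $X_u\in B$ to each node $u$ of $\Gamma^*$. Note that $B$ does not depend on $\Gamma$.

---

**Algorithm 1** Embedding $\Gamma^*$ in $B$

1. For each branch node $u$, draw an independent random flag. Let $X_u$ be its edge, and call its three ordered terminals the *ports* of $u$. By a fixed rule, attach the wires at $u$ to distinct ports.
2. Treat the wires independently. For a wire $u_1,\dots,u_\ell$ between ports $y$ and $y'$, sample the following walk conditioned on $z_\ell=y'$. Start at $z_0=y$. For $i=1,\dots,\ell$, draw a flag conditioned on $Y_1=z_{i-1}$, and set $X_{u_i}=X$ and $z_i=Y_2$.
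3. In the single-minded model, return $H=\emptyset$ if two nodes received edges with the same bidder. In all other cases return $H=\{X_u:u\in V(\Gamma^*)\}$.

---

The conditioning in Line 2 is possible by Lemma 3(iii). Adjacent nodes always receive intersecting edges. The next lemma limits the correlation among nonadjacent nodes. We will need the exponent of $K$ to be $j-1$ rather than $j$.

**Lemma 4.** *Let $T$ be an independent set of $j\ge1$ nodes of $\Gamma^*$, and let $e_u\in B$ for $u\in T$. Then*

$$\Pr[X_u=e_u\text{ for all }u\in T]\le 2^{j+1}K^{j-1}|B|^{-j}.$$

*Proof.* Call the nodes of $T$ *pinned*. Call the ports and the intermediate positions $z_1,\dots,z_{\ell-1}$ of the walks *joints*. A branch node has $d=3$ joints and a wire node has $d=2$. Define

$$\kappa(e;y_1,\dots,y_d)=\frac{\Pr[X=e,\,Y_1=y_1,\dots,Y_d=y_d]}{\pi(y_1)\cdots\pi(y_d)},$$

which is symmetric in the $y_i$. A complete outcome of Lines 1 and 2 has probability

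$$\prod_{\text{joints }y}\pi(y)\ \prod_{\text{nodes }u}\kappa(X_u;\text{joints of }u)\ \prod_{\text{wires}}\frac{\pi(z_\ell)}{P^\ell(z_0,z_\ell)}. \tag{9}$$

By Lemma 3(iii), each factor in the last product is at most $(1-n^{-2})^{-1}$. Drop that product and sum over the outcomes with $X_u=e_u$ on $T$. The sum is an expectation over independent joints with distribution $\pi$. A pinned node contributes the factor $\kappa(e_u;\cdot)$, and any other node contributes $\sum_e\kappa(e;\cdot)$. For an unpinned wire node the factor is $P(y,y')/\pi(y')$, which is at most $K$.

We now cut every wire. Divide it into $2L$ blocks of $\tau$ consecutive nodes.

- Suppose some block has no pinned node. Averaging over its inner joints turns the product of its factors into $P^\tau(y,y')/\pi(y')$. We delete the block at the cost of a factor $1+n^{-2}$.
- Otherwise the wire has at least $2L$ pinned nodes. It also has an unpinned node, because $T$ is independent. We delete that node at the cost of a factor $K\le2^L$.

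At most $j/(2L)$ wires are of the second kind. Including the dropped product, the total cost is at most

$$\Big(\frac{1+n^{-2}}{1-n^{-2}}\Big)^{3q/2}\,2^{j/2}\le2^{j+1}.$$

What remains is a disjoint union of trees, each consisting of a branch node and at most three legs. The expectation factors over these trees. By the symmetry of $\kappa$, the factor of a tree is the probability that its pinned nodes receive their prescribed edges in the following process: draw a flag at the branch node, and run independent *unconditioned* walks outward along the legs.

*Claim.* If a tree has $i\ge1$ pinned nodes, this probability is at most $K^{i-1}|B|^{-i}$.

*Proof.* Suppose a joint of a walk has distribution at most $\theta\pi$. By stationarity so does every later joint, and each later node receives any given edge with probability at most $\theta/|B|$. Moreover, given the walk up to any joint, the next joint has distribution at most $K\pi$.

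Successive pinned nodes on a leg have an unpinned node between them. So, given the walk through one pinned node, the next pinned node receives its prescribed edge with probability at most $K/|B|$. Hence a leg with $i'\ge1$ pinned nodes succeeds with probability

(a) at most $K^{i'-1}|B|^{-i'}$, if its port has distribution $\pi$;

(b) at most $K^{i'}|B|^{-i'}$, if its port is fixed and its first node is unpinned.

If the branch node is pinned, it receives its edge with probability $1/|B|$. Its neighbors are unpinned, so (b) applies to the legs and gives the claim.

If the branch node is unpinned, let $d$ be the number of legs with pinned nodes. By Lemma 3(ii), we may replace their ports by independent samples from $\pi$ at the cost of a factor $K^{d-1}$. Then (a) gives the bound $K^{d-1}K^{i-d}|B|^{-i}$. $\square$

Trees without pinned nodes contribute 1. Multiplying over the others and using $K\ge1$ proves the lemma. $\square$

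**Correctness of the embedding.** We use the following form of Janson's inequality.

**Proposition 1 (Janson [14]).** *Let $E_1,E_2,\dots$ be a finite list of nonempty subsets of $B$, possibly with repetitions. The probability that $B_p$ contains none of them is at most*

$$\exp\Big(-\frac{(\sum_ip^{|E_i|})^2}{2\sum_{(i,i'):\,E_i\cap E_{i'}\ne\emptyset}\ p^{|E_i\cup E_{i'}|}}\Big),$$

*where the pairs are ordered and include those with $i=i'$.*

Suppose $Q$ is a random subset of $B$ of fixed positive size, with rational probabilities, and that $Q$ is never in $\mathcal R$. Let $Q'$ be an independent copy. No member of $\mathcal R$ contains a value of $Q$. Listing those values with the appropriate multiplicities, we get

$$\omega(B)\ge\frac1{2\Delta},\qquad\text{where }\Delta=\mathbb E\big[p^{-|Q\cap Q'|}\,\mathbf 1\{Q\cap Q'\ne\emptyset\}\big]. \tag{10}$$

**Theorem 1.** *Assume (1). For every graph $\Gamma$ on $q$ vertices with maximum degree at most 3, the output of Algorithm 1 always satisfies $\operatorname{val}(H)\le\alpha(\Gamma^*)$. Equality holds with probability at least $1/2$.*

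*Proof.* Given a matching in $H$, choose for each of its edges one node that received it. Adjacent nodes receive intersecting edges, so the chosen nodes are independent. This proves the inequality.

Fix a maximum independent set $I$ of $\Gamma^*$, and put $X(I)=\{X_u:u\in I\}$. We bound three bad events.

*Two nodes of $I$ receive the same edge.* By Lemma 4 with $j=2$, the probability is at most $\binom r2\cdot8K/|B|\le1/8$.

*Line 3 returns the empty set.* This concerns only the single-minded model. Condition on all joints and on the items of every $X_u$. By (9) the bidders are then independent, and by Lemma 3(iv) each is uniform on a set of size at least $4r^2$. So the probability is at most $\binom r2/(4r^2)\le1/8$.

*The nodes of $I$ receive distinct edges, but $X(I)\notin\mathcal R$.* Suppose this has probability at least $1/4$, and let $Q$ be $X(I)$ conditioned on it. A set $E$ of $j\ge1$ edges can be assigned to nodes of $I$ in at most $r^j$ ways. Lemma 4 therefore gives

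$$\Pr[E\subseteq Q]\le8\,(2r)^jK^{j-1}|B|^{-j}.$$

Summing over the nonempty subsets $E$ of $Q'$ and using $K\le p|B|/(32r^2)$,

$$\Delta\le\sum_{j\ge1}r^jp^{-j}\cdot8\,(2r)^jK^{j-1}|B|^{-j}=\frac{16r^2}{p|B|}\sum_{j\ge1}\Big(\frac{2r^2K}{p|B|}\Big)^{j-1}\le\frac{32r^2}{p|B|}.$$

By (10), $\omega(B)\ge p|B|/(64r^2)$. This contradicts Lemma 3(i), so the third event has probability less than $1/4$.

With probability at least $1/2$ none of the three events occurs. Then $X(I)\subseteq H$ is a member of $\mathcal R$ of size $\alpha(\Gamma^*)$. $\square$

## 3 Application: VCG-based auctions

A set $H\subseteq\Omega$ defines a *unit instance*: for each edge of $H$, its bidder bids 1 on its $t$ items. The instance is single-minded when the edges have distinct bidders.

**Theorem 2.** *Fix $t\ge2$ in the general model or $t\ge3$ in the single-minded model, and fix $\varepsilon>0$. Suppose a polynomial-time MIR algorithm, possibly randomized, has ratio $\varrho(n)$ on the unit instances of the model with $n$ bidders and $tn$ items.*

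(a) *If $\varrho(n)\le n^{1-1/h-\varepsilon}$ for all large $n$, then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

(b) *If $\varrho(n)\le n^{1-1/h}/\log^{29}n$ for all large $n$, then 3SAT with $M$ clauses has circuits of size $2^{O(\sqrt M)}$, contrary to non-uniform ETH.*

*Proof.* The unit instance $\Pi$ is single-minded and has optimum $n$. By averaging, we can fix the coins so that the expected welfare over $\Pi$ is at least $n/\varrho(n)$. This fixes a range, and gives a circuit of size $n^{O(1)}$ that optimizes over it on the unit instances of the model.

Let $\mathcal R$ consist of the matchings for which some single allocation in the range gives every matched bidder all the items of her edge. This family is closed under subsets. On a unit instance $H$ of the model, the algorithm obtains welfare exactly $\operatorname{val}(H)$.

Put $s=\lfloor n/\varrho(n)\rfloor-1$. Since

$$s+1\le\mathbb E\operatorname{val}(\Pi)\le s+n\Pr[\operatorname{val}(\Pi)\ge s],$$

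the first part of (1) holds. Given a large $q$, take $n=\lceil q^{5/\varepsilon}\rceil$ in case (a) and $n=2^{\lceil\sqrt q\rceil}$ in case (b). In either case the second part of (1) holds as well.

Hardwire the set $B$ of Lemma 3, which has at most $n^k$ edges. Algorithm 1 can then be run in time $n^{O(1)}$, because the transition probabilities of the conditioned walks are obtained from the first $\ell$ powers of $P$. To use fair coins we round these probabilities and those of Line 1, keeping zeros at zero. With polynomially many bits, the success probability in Theorem 1 remains at least $1/3$.

Run the auction algorithm on $H$ and subtract $|E(\Gamma)|\ell/2$ from its welfare. By Theorem 1 and (8), the result is at most $\alpha(\Gamma)$, with equality with probability at least $1/3$. The maximum over $O(q^2)$ independent runs is wrong with probability less than $2^{-q^2}$. There are fewer than $2^{q^2}$ graphs on $q$ vertices, so one choice of coins works for all of them, as in [1].

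We obtain circuits of size $n^{O(1)}$ for the independence number of $q$-vertex graphs with maximum degree at most 3. This problem is NP-hard [11]. In case (a) the circuits have size polynomial in $q$, which proves (a).

In case (b) they have size $2^{O(\sqrt q)}$. The standard reduction from 3SAT, with an even cycle for each variable and a triangle for each clause, produces such a graph with $q=O(M)$. This proves (b). $\square$

The result can also be stated without auctions. For the complete $k$-partite hypergraph $\Omega$, the fractional matching polytope scaled by $1/(k-1)$ lies inside the matching polytope [5, 10, 19]. One can optimize over it in polynomial time, losing at most a factor $k-1$. Suppose we ask for an inner polytope that also admits polynomial-time optimization but has integral vertices. Apply the proof above to the family of subsets of its vertices. For fixed $k\ge3$ and $\varepsilon>0$, the loss must exceed $n^{1-1/(k-1)-\varepsilon}$ for infinitely many $n$, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

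## 4 A deterministic algorithm with the same exponent

Let $w=\min\{n,m\}$, and let $g$ be the least power of two with $g^h\ge8w$. Let $\mathcal C$ be a family of colorings of the items with $g$ colors such that, under a random member, any $2t$ items receive independent uniform colors. Polynomials of degree less than $2t$ over a field of characteristic two give such a family of size $(m+g)^{O(t)}$.

An allocation *respects* a coloring if the following conditions hold.

- Each bidder receives at most $t$ items.
- Her items have at most one color in the general model, and at most two in the single-minded model.
- No two bidders receive items of the same color.

Our range consists of all allocations that respect some coloring in $\mathcal C$.

---

**Algorithm 2** Optimizing over the range

1. For each coloring in $\mathcal C$, build a weighted graph.
   - In the general model, join each bidder to each color. The weight is the value of her best bundle within that color.
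   - In the single-minded model, the vertices are the colors. A bid whose bundle has two colors joins them. A bid whose bundle has one color joins it to a new private vertex. The weight is the value of the bid, and other bids are ignored.
2. Find a maximum-weight matching in each graph.
3. Return the allocation given by the heaviest of these matchings.

---

**Theorem 3.** *For fixed $t\ge2$ in the general model or $t\ge3$ in the single-minded model, Algorithm 2 is a deterministic polynomial-time MIR algorithm with ratio $O(\min\{n,m\}^{1-1/h})$.*

*Proof.* A matching in the graph of a coloring gives an allocation that respects the coloring, with welfare at least its weight. Conversely, every allocation that respects the coloring gives a matching of weight at least its welfare. So the algorithm is MIR, and it runs in polynomial time.

Fix an optimal allocation. It uses at most $w$ disjoint nonempty listed bundles. For the analysis, pad each of them to size $t$ with private dummy items and order its items. Draw a random coloring from $\mathcal C$, and color the dummy items independently and uniformly.

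Say that a bundle *survives* if its first $h$ items have the same color. This happens with probability $g^{1-h}$. A surviving bundle has one color in the general model and at most two in the single-minded model.

Any two bundles are colored independently. Given that a bundle survives, the colors of its first and last items are each uniform, and it has no other colors. Hence two bundles, given that both survive, share a color with probability at most $4/g$. So a given bundle survives and shares no color with another survivor with probability at least

$$g^{1-h}\Big(1-w\,g^{1-h}\cdot\frac4g\Big)\ge\frac{g^{1-h}}2.$$

Awarding just these bundles, without their dummy items, respects the coloring. Thus some allocation in the range has at least a $g^{1-h}/2$ fraction of the optimal welfare. Since $g\le2(8w)^{1/h}$, the ratio is $O(w^{1-1/h})$. $\square$
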